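# The Sample and Oracle Complexity of Zeroth-order Hyper-parameter Tuning for Proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the model proposed by Pougkakiotis and Kalogerias for tuning the alternating direction method of multipliers (ADMM), in which one minimizes the expected residual reduction after $k$ iterations. We allow $m$ penalty parameters and an arbitrary distribution of convex problems. The residual reduction of every instance is shown to be $11k$-Lipschitz in the logarithms of the penalties. Conversely, every sufficiently small nonnegative function with Lipschitz constant a small multiple of $k$ is *exactly* the residual reduction of a convex instance. As a consequence, $\Theta(m\epsilon^{-2}\log k)$ training instances are necessary and sufficient for $\epsilon$-optimal tuning, irrespective of dimension, conditioning and smoothness. The number of solver runs needed by a zeroth-order method is $k^m\epsilon^{-\max\{2,m\}}$, up to logarithms and a constant factor per penalty. Finally, we show that for one penalty the dependence on $k$ disappears if the error is measured in place of the residual. This loss obeys a universal Sobolev bound, and a two-point method minimizes it globally with the optimal number $\mathcal O(\epsilon^{-2})$ of runs.

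## 1 Introduction

This paper concerns the automated choice of the penalty parameters of ADMM. Let $\xi$ be a random convex optimization problem whose law is unknown but can be sampled. Let $F(\theta,\xi;k)$ be the factor by which $k$ iterations with penalties $\sigma_i=e^{\theta_i}$ reduce the residual of $\xi$. For a positive integer $L$, we study

$$\min_{\theta\in\Theta}\ f(\theta;k):=\mathbb E_\xi\left[F(\theta,\xi;k)\right],\qquad \Theta:=[-L,L]^m. \tag{T}$$

For $m=1$, problem (T) was put forward as a heuristic by Pougkakiotis and Kalogerias [10, Section 4.2]. They applied their zeroth-order proximal stochastic gradient method to a sample average of it, and observed that the resulting penalty performs well on unseen PDE-constrained problems. Their theory yields near-stationarity in $\mathcal O(\epsilon^{-4})$ evaluations if $F$ is Lipschitz and $f$ is weakly convex, but neither hypothesis is verified for (T). Three questions remain. Which functions occur in (T)? How many training instances guarantee good out-of-sample behaviour? How many solver runs does it take to find good penalties?

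Explicit penalties are known for strongly convex and smooth problems [3], and adaptive rules are used in practice [18]. The statistical study of tuning goes back to [4], which treats the step-size of gradient descent with a sample bound polynomial in the number of iterations. The authors in [7] learn the relaxation parameter of a linear solver. In [2], a Lipschitz estimate and chaining give a generalization bound for unrolled soft thresholding that is logarithmic in the depth; our sample upper bound follows the same route. Penalties are learned by supervised empirical risk minimization in [8], and out-of-sample certificates for learned solvers are developed in [12, 13]. The closest work is [11], which bounds the sample complexity of tuning the primal-dual hybrid gradient method and the PDLP solver for linear programming. We are not aware of matching upper and lower bounds for tuning a general convex solver, or of a description of the objectives that can arise.

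We answer all three questions.

- **Landscapes.** Every $F(\cdot,\xi;k)$ is $11k$-Lipschitz (Theorem 3.1). Conversely, every $ck$-Lipschitz function with values in $[0,c]$ equals $F(\cdot,\xi;k)$ for some instance with $\mathcal O(m)$ variables (Theorem 3.2). Thus the Lipschitz hypothesis of [10] always holds on $\Theta$, while weak convexity can fail.
- **Instances and runs.** The minimax excess loss from $N$ instances is of order $\sqrt{m\log k/N}$ (Theorem 3.5). The number of runs is $k^m\epsilon^{-\max\{2,m\}}$, up to the factors specified in Theorem 3.6. Both lower bounds hold already for classical ADMM.
- **A horizon-free model.** For one penalty, the error reduction has a square-integrable derivative, with a bound independent of the instance and of $k$ (Theorem 4.1). Summing forward differences then gives a *global* guarantee of $24L/\sqrt N$ from $2N$ runs (Theorem 4.2).

Our results concern the unit dual step-size; the value $1.618$ used in the experiments of [10] is not covered. The lower bounds are worst-case statements over convex problems, not over the PDE families of [10].

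**Notation.** For $M\succeq0$ we write $\|v\|_M^2=v^\top Mv$. For $\theta\in\mathbb R^m$ we set $\|\theta\|_{\rm av}=\|\theta\|_2/\sqrt m$, so that $\|\theta\|_{\rm av}\le\|\theta\|_\infty$, with equality when $m=1$. Backward differences are denoted by $\Delta v_t=v_t-v_{t-1}$. The constant $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $L$.

**Structure of the article.** Section 2 collects the required properties of proximal ADMM. Section 3 describes the objectives of (T) and derives its complexity. Section 4 treats the horizon-free model, and Section 5 concludes. Three technical proofs are deferred to the Appendix.

## 2 Preliminaries

We first define the solver and the loss. We then introduce a class of instances whose runs can be prescribed.

### 2.1 Proximal ADMM

An instance $\xi$ consists of a problem

$$\min_{w,x}\ \Phi(w,x):=g(w)+h(x)\qquad\text{s.t.}\quad Bw+Ax=b,$$

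a partition of the constraints into $m$ groups, and a matrix $R\succeq0$. Its dimensions are arbitrary and may depend on $\xi$. Let $\Sigma$ be the diagonal matrix with entry $\sigma_i=e^{\theta_i}$ on group $i$, and let

$$\mathcal L_\Sigma(w,x,y)=\Phi(w,x)-y^\top(Bw+Ax-b)+\tfrac12\|Bw+Ax-b\|_\Sigma^2 .$$

The proximal matrix is either *fixed*, $R_\theta=R$, as in [10], or *scaled*, $R_\theta=\sigma_1R$, as in linearized ADMM. Classical ADMM has $R=0$ and is of both types.

> **Algorithm pADMM.** Proximal ADMM
>
> **Input:** $\theta$, and $z_0=(x_0,y_0)=0$.
>
> **for** $t=1,2,\dots$ **do**
>
> $\quad w_t\in\arg\min_w\mathcal L_\Sigma(w,x_{t-1},y_{t-1})$,
>
> $\quad x_t\in\arg\min_x\{\mathcal L_\Sigma(w_t,x,y_{t-1})+\frac12\|x-x_{t-1}\|^2_{R_\theta}\}$,
>
> $\quad y_t=y_{t-1}-\Sigma(Bw_t+Ax_t-b)$.

We write $z_t=T_\theta z_{t-1}$ and use the seminorm

$$\|z\|_\theta^2=\|Ax\|_\Sigma^2+\|x\|_{R_\theta}^2+\|y\|_{\Sigma^{-1}}^2 .$$

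The norm of the residual is not specified in [10]. We take the usual combination of the primal and dual residuals [5]:

$$\rho_t(\theta):=\|z_t-z_{t-1}\|_\theta,\qquad F(\theta,\xi;k):=\rho_k(\theta)/\rho_1(\theta).$$

**Assumption 1.** For every instance, $g$ and $h$ are proper, closed and convex, a KKT point exists, the subproblems have solutions, and $\rho_1(\theta)>0$. All losses are measurable in $\xi$.

This is the only assumption made in the paper.

Consider a step $z\to z_+$, and put $u=(w_+,x_+)$, $d=x_+-x$ and $r=Bw_++Ax_+-b$. The optimality conditions of the subproblems say that $p\in\partial\Phi(u)$, where

$$p=\big(B^\top(y_++\Sigma Ad),\ A^\top y_+-R_\theta d\big),\qquad y_+=y-\Sigma r. \tag{2.1}$$

The next lemma is the standard energy estimate (cf. [5]). It will matter later that its first part involves only the linear equations (2.1).

**Lemma 2.1.** *If $(z,z_+,u,p)$ satisfies (2.1) with $b=0$, then*

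$$\|z_+\|_\theta^2\le\|z\|_\theta^2-2\langle u,p\rangle. \tag{2.2}$$

*Consequently, $T_\theta$ is nonexpansive in $\|\cdot\|_\theta$, the sequence $\rho_t$ is nonincreasing, and $F\in[0,1]$.*

*Proof.* Since $Bw_+=r-Ax_+$, we have

$$\langle u,p\rangle=\langle r,y_+\rangle+\langle r-Ax_+,\Sigma Ad\rangle-\langle x_+,R_\theta d\rangle.$$

Substituting $y=y_++\Sigma r$ and $x=x_+-d$ gives

$$\|z\|_\theta^2-\|z_+\|_\theta^2=2\langle u,p\rangle+\|r-Ad\|_\Sigma^2+\|d\|_{R_\theta}^2 .$$

The difference of two steps satisfies (2.1) with $b=0$, and its inner product term is nonnegative by monotonicity of $\partial\Phi$. This proves nonexpansiveness for any choice of minimizers, and the other claims follow. ∎

We also need the sensitivity of one step to the penalties. It is an analogue of the classical estimate for resolvents (see [1, Fact 2.5]).

**Lemma 2.2.** *Let $\eta=\|\theta-\theta'\|_\infty$. For every $z$,*

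$$\|T_{\theta'}z-T_\theta z\|_\theta\le5(e^\eta-1)e^{\eta/2}\,\|T_{\theta'}z-z\|_{\theta'} .$$

*Proof.* See Appendix A.1. ∎

### 2.2 Model instances

A *model instance* has $R=0$, $h=0$, $w=(w^1,w^2)$, and the constraints $w^1-x=0$ and $w^2=0$. On such instances ADMM is the method of partial inverses [14].

The $x$-update gives $x_t=w_t^1$, so the multiplier of the first constraint remains zero. We write $y_t$ for the multiplier of the second constraint, and $\Sigma$ for either diagonal block of the penalty matrix. The $w$-subproblem is strongly convex. Hence a sequence $(x_t,y_t)$ is the run of the method from $(x_0,y_0)$ if and only if, for all $t\geq1$,

$$s_t\in\partial g(w_t),\qquad\text{where}\quad w_t:=(x_t,\,-\Sigma^{-1}\Delta y_t),\quad s_t:=(-\Sigma\Delta x_t,\,y_t). \tag{2.3}$$

Its residuals are $\rho_t^2=\|\Delta x_t\|_\Sigma^2+\|\Delta y_t\|_{\Sigma^{-1}}^2$.

We may use any starting point $(x_0,y_0)$ that does not depend on $\theta$. Indeed, replacing $g$ by $g(w^1+x_0,w^2)-\langle y_0,w^2\rangle$ moves it to zero.

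## 3 The complexity of residual-based tuning

In this section we identify the losses that occur in (T), and deduce how many instances and how many runs are needed to solve it.

### 3.1 The set of tuning landscapes

**Theorem 3.1.** *For every instance, every $k\geq1$ and all $\theta,\theta'$,*

$$|F(\theta,\xi;k)-F(\theta',\xi;k)|\le11k\,\|\theta-\theta'\|_\infty .$$

*Proof.* Let primes refer to the run at $\theta'$. Put $\eta=\|\theta-\theta'\|_\infty$ and $\beta=5(e^\eta-1)e^{\eta/2}$. Lemmas 2.1 and 2.2 give

$$\|z_t'-z_t\|_\theta\le\|z'_{t-1}-z_{t-1}\|_\theta+\beta\rho'_t\le\beta t\rho_1'. \tag{3.1}$$

The two seminorms agree within a factor $e^{\eta/2}$, so

$$|\rho_t-\rho_t'|\le\big(\beta(2t-1)+e^{\eta/2}-1\big)\rho_1'.$$

Since $\rho_k\le\rho_1$,

$$\left|\frac{\rho_k}{\rho_1}-\frac{\rho'_k}{\rho'_1}\right|\le\frac{|\rho_k-\rho_k'|+|\rho_1-\rho_1'|}{\rho_1'}\le2k\beta+2(e^{\eta/2}-1)=(10k+1)\eta+\mathcal O(k\eta^2).$$

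Subdividing the segment $[\theta,\theta']$ removes the second-order term. ∎

Our main result says that no further regularity is available.

**Theorem 3.2.** *There are $c>0$ and $k_0$, depending only on $L$, with the following property. Let $m\geq1$, $k\geq k_0$ and $G:\Theta\to[0,c]$.*

*(a) If $G$ is $ck$-Lipschitz in $\|\cdot\|_{\rm av}$, then some model instance satisfies*

$$F(\theta,\xi;k)=G(\theta)\qquad\text{for all }\theta\in\Theta .$$

*(b) If $G$ is $c\sqrt k$-Lipschitz in $\|\cdot\|_{\rm av}$, then some model instance satisfies*

$$F(\theta,\xi;t)=(1+1/k)^{-(t-k)/2}\,G(\theta)\qquad\text{for all }\theta\in\Theta\text{ and all }t\geq k .$$

*In both cases $g$ is a Lipschitz convex function of at most $2m+5$ variables.*

Part (a) matches Theorem 3.1. Part (b) shows that arbitrary landscapes can also persist through all later iterations.

The proof prescribes the runs for all $\theta$ at once, and recovers $g$ as a supremum of affine functions, as in convex interpolation [15]. Some coordinates act as *clocks*, whose positions determine both $t$ and $\theta$. They satisfy the convexity inequality with room to spare. This room lets us apply a small $\theta$-dependent force to an *oscillator*, which converts the force into the desired residual.

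Set $\kappa=e^L$, assume $k\geq32\kappa^2$, and define

$$\ell=\lfloor k/(16\kappa^2)\rfloor\asymp k,\qquad W=\{\ell+1,\dots,2\ell\},\qquad n(t,t')=\min\{|t-t'|,k\}.$$

The force acts during the window $W$. Let $\lambda_1=1$ and $\lambda_i=1/m$ for $i\geq2$, and put $\|\theta\|_*^2=\sum_i\lambda_i\theta_i^2\geq\|\theta\|_{\rm av}^2$.

**Lemma 3.3** (clocks). *There is a model instance $g_{\rm cl}$, with $x,y\in\mathbb R^m$, whose runs are uniformly bounded and constant for $t\geq k/2$. Its first residual satisfies $k\rho_1^{\rm cl}\asymp1$, and $k\rho_1^{\rm cl}$ is $C$-Lipschitz in $\|\cdot\|_*$. Moreover, for $t\in W$, $t'\geq1$ and $\theta,\theta'\in\Theta$,*

$$g_{\rm cl}(w'_{t'})-g_{\rm cl}(w_t)-\langle s_t,w'_{t'}-w_t\rangle\ \gtrsim\ \frac{n(t,t')^2}{k^3}+\frac{\|\theta-\theta'\|_*^2}{k}, \tag{3.2}$$

*where $w_t,s_t$ belong to the run at $\theta$ and $w'_{t'}$ to the run at $\theta'$.*

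*Proof.* See Appendix A.2. ∎

**Lemma 3.4** (oscillator). *Let $K=k$ in case (a) and $K=\sqrt k$ in case (b), and let $\alpha\in(0,1]$. There exist a closed convex cone $\mathcal C$, vectors $\phi_t$ and $X_t$, and uniformly bounded convergent sequences $(x^a_t,\eta^a_t)$ indexed by $a\in[0,\frac12]$, with the properties below. The vectors lie in $\mathbb R$ in case (a) and in $\mathbb R^2$ in case (b), and the constants do not depend on $\alpha$.*

1. *The point $x_0^a$ does not depend on $a$, and $\eta_0^a=0$. For $t\geq1$, the point $(x_t^a,\Delta\eta_t^a)$ lies in $\mathcal C$, and $(a\phi_t-\Delta x^a_t,-\eta^a_t)$ is normal to $\mathcal C$ there.*
2. *Outside $W$, $\phi_t=0$. On $W$, the norm $\|\phi_t\|_2$ equals a constant $\phi\lesssim\alpha/(kK)$, and*
$$x_t^{a'}-x_t^a=(a'-a)X_t,\qquad\pi_t:=\langle\phi_t,X_t\rangle\asymp\phi^2(t-\ell).$$
3. *For $t\in W$ and $t'\geq1$, we have $|\langle\phi_t,x^a_{t'}-x^a_t\rangle|\lesssim\alpha^2n(t,t')^2/k^3$.*
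4. *Let $v_t^2=\|\Delta x_t^a\|_2^2+\|\Delta\eta_t^a\|_2^2$. Then $v_1\lesssim\alpha/k$ does not depend on $a$. There is $\bar v\asymp\alpha/k$, independent of $a$, such that $v_k=(1-2a)\bar v$ in case (a), and $v_t=a\bar v(1+1/k)^{-(t-k)/2}$ for all $t\geq k$ in case (b).*

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 3.2.* Let $a:\Theta\to[0,\frac12]$ be any function that is $K$-Lipschitz in $\|\cdot\|_*$, and put $\bar a=\sqrt{1-a^2}$.

*Step 1: a compensating coordinate.* Set $\pi_t=0$ outside $W$, and $Y_0=0$. Let $Y_t\geq Y_{t-1}$ solve $Y_t\Delta Y_t=\pi_t$. Then $\Delta Y_t=0$ outside $W$. Since $Y_t^2-Y_{t-1}^2\geq\pi_t$, property 2 gives $Y_t\gtrsim\phi(t-\ell)$ on $W$. Therefore

$$0\le\Delta Y_t\lesssim\phi\lesssim\alpha k^{-3/2}. \tag{3.3}$$

*Step 2: the prescribed runs.* For each $\theta$, with $a=a(\theta)$, we concatenate three sequences:

- the run of the clocks;
- the primal sequence $x_t^a$, with the dual sequence $-\sigma_1\eta_t^a$;
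- the scalar primal sequence $\bar aY_t$.

All constraints of the last two parts belong to group 1. The starting point does not depend on $\theta$. Define $w_t(\theta)$ and $s_t(\theta)$ by (2.3), and let $g_t(\theta)$ be the value of $g_{\rm cl}$ at the clock part of $w_t(\theta)$.

*Step 3: the convexity inequality.* We claim that, for small enough $\alpha$,

$$g_{t'}(\theta')-g_t(\theta)-\langle s_t(\theta),w_{t'}(\theta')-w_t(\theta)\rangle\geq0 \tag{3.4}$$

for all $t,t'\geq1$ and $\theta,\theta'\in\Theta$.

By property 1, the oscillator part of $s_t(\theta)$ is a normal vector to $\mathcal C$ minus $(\sigma_1a\phi_t,0)$. The normal vector contributes nonnegatively to (3.4). So the left side of (3.4) is at least the left side of (3.2) plus $\sigma_1E$, where, with $a'=a(\theta')$ and $\bar a'=\bar a(\theta')$,

$$E=a\langle\phi_t,x^{a'}_{t'}-x_t^a\rangle+\bar a\,\Delta Y_t\,(\bar a'Y_{t'}-\bar aY_t).$$

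If $t\notin W$, then $E=0$, and (3.4) follows from the convexity of $g_{\rm cl}$. If $t\in W$, then property 2 and $Y_t\Delta Y_t=\pi_t$ give

$$E=\pi_t(aa'+\bar a\bar a'-1)+a\langle\phi_t,x^{a'}_{t'}-x^{a'}_t\rangle+\bar a\bar a'\,\Delta Y_t\,(Y_{t'}-Y_t).$$

The compensating coordinate has made the first term of second order:

$$1-aa'-\bar a\bar a'=\tfrac12\big[(a-a')^2+(\bar a-\bar a')^2\big]\le(a-a')^2\le K^2\|\theta-\theta'\|_*^2 .$$

Also $\pi_tK^2\lesssim k\phi^2K^2\lesssim\alpha^2/k$. Property 3 and (3.3) bound the other two terms. We obtain

$$|E|\lesssim\alpha^2\left(\frac{n(t,t')^2}{k^3}+\frac{\|\theta-\theta'\|_*^2}{k}\right).$$

By (3.2), the claim holds for some $\alpha$ depending only on $L$. We fix this value.

*Step 4: the instance.* Define

$$g(w)=\sup_{t\geq1,\ \theta\in\Theta}\big\{g_t(\theta)+\langle s_t(\theta),w-w_t(\theta)\rangle\big\}.$$

The slopes and intercepts are bounded, so $g$ is finite, convex and Lipschitz. By (3.4), $g(w_t(\theta))=g_t(\theta)$ and $s_t(\theta)\in\partial g(w_t(\theta))$. Thus the prescribed sequences are the runs of this instance. They converge and the graph of $\partial g$ is closed, so their limits are KKT points.

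*Step 5: the choice of $a$.* The first residual satisfies $\rho_1^2=(\rho_1^{\rm cl})^2+\sigma_1v_1^2$, and does not depend on $a$. For $t\geq k$ only the oscillator moves, so $\rho_t=\sqrt{\sigma_1}\,v_t$. Put $\Gamma(\theta)=\sqrt{\sigma_1}\,\bar v/\rho_1(\theta)$. By Lemma 3.3 and property 4, $1/\Gamma$ is bounded by $C$ and is $C$-Lipschitz in $\|\cdot\|_*$.

Take $a=\frac12(1-G/\Gamma)$ in case (a), and $a=G/\Gamma$ in case (b). For small enough $c$, this function has values in $[0,\frac12]$ and is $K$-Lipschitz. Property 4 now gives the stated formulas. ∎

**Remark 1.** For $m=1$, the function $G(\theta)=c\max\{0,1-|\theta|\}$ has a concave kink. Hence $f$ need not be weakly convex with any modulus, in either $\theta$ or $\sigma$, even for a single instance. It can also have of the order of $k$ local minima of constant depth.

### 3.2 Sample and oracle complexity

We call $f(\hat\theta;k)-\min_\Theta f(\cdot;k)$ the *excess loss* of $\hat\theta$. Let $\mathcal E_N$ be the infimum, over all rules that choose $\hat\theta\in\Theta$ from $N$ independent instances, of the supremum over distributions of the expected excess loss. A rule may inspect the complete data of its instances.

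Both lower bounds below use the following family. Let $K\in\{k,\sqrt k\}$ and $0<r\le1/K$. Choose a maximal $2r$-separated set $\theta^1,\dots,\theta^M\in\Theta$ for $\|\cdot\|_{\rm av}$. A ball of radius $2r$ in this norm has volume at most $(2r\sqrt{2\pi e})^m$, so $M\geq(5r)^{-m}$. The open balls $U_j$ of radius $r$ around the points $\theta^j$ are disjoint. For $\zeta\in\{0,1\}^M$, let

$$G_\zeta(\theta)=c-cK\sum_{j=1}^M\zeta_j\max\{0,\ r-\|\theta-\theta^j\|_{\rm av}\}. \tag{3.5}$$

This function is $cK$-Lipschitz with values in $[0,c]$. Theorem 3.2 provides an instance $\xi_\zeta$ with loss $G_\zeta$.

Under $P_0$, the bits $\zeta_j$ are independent and fair. Under $P_j$, the $j$-th bit instead has mean $\frac12+\delta$, where $\delta\le\frac14$. The Kullback–Leibler divergence between these two laws is at most $4\delta^2$ in either order. If $r=1/K$, then under $P_j$ every point outside $U_j$ has excess loss at least $c\delta$. We enlarge $k_0$ so that $\sqrt{k_0}/5\geq16$.

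**Theorem 3.5.** *For all $m,N\geq1$ and $k\geq k_0$,*

$$\mathcal E_N\asymp\min\left\{1,\sqrt{\frac{m\log k}{N}}\right\}.$$

*For every $k\geq1$, a minimizer of the sample average has expected excess loss at most $C_0\sqrt{m\log(2kL)/N}$, where $C_0$ is an absolute constant.*

*Proof.* Let $\hat f$ be the sample average. The expected excess loss of its minimizer is at most $\mathbb E\sup_\Theta|f-\hat f|$. For a class of $[0,1]$-valued functions with sup-norm covering numbers $\mathcal N(s)$, the entropy bound [17, Theorem 2.14.1] controls this expectation by an absolute multiple of

$$N^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(s)}\,ds.$$

Theorem 3.1 gives $\mathcal N(s)\le(1+22kL/s)^m$, and the upper bound follows.

For the lower bound, use (3.5) with $K=\sqrt k$ and $r=1/K$. Then $M\geq16$ and $\log M\gtrsim m\log k$. Take $\delta=\frac14\min\{1,\sqrt{\log M/N}\}$, and draw $j$ uniformly. The mutual information between $j$ and the sample is at most $4N\delta^2$. Fano's inequality [16] gives

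$$\mathbb P(\hat\theta\notin U_j)\geq1-\frac{4N\delta^2+\log2}{\log M}\geq\frac12 .$$

Hence $\mathcal E_N\geq c\delta/2$. ∎

**Remark 2.** The lower bound uses Theorem 3.2(b), so the same distributions are hard at every horizon between $k$ and $2k$. The upper bound extends to iteration counts. Given a tolerance $\tau\in(0,1)$, consider the loss

$$\frac1k\sum_{t\le k}\min\big\{1,\max\{0,F(\theta,\xi;t)/\tau-1\}\big\}.$$

It lies between the fractions of the first $k$ iterations spent above $2\tau$ and above $\tau$. It is $11k/\tau$-Lipschitz, so the same proof gives the rate $\sqrt{m\log(2kL/\tau)/N}$.

A *zeroth-order method* may draw instances without seeing them, and may adaptively evaluate $F(\theta,\xi_i;k)$ at any $\theta\in\Theta$ on any instance drawn so far. Each evaluation is one solver run. Let $Q(\epsilon)$ be the least number of runs with which some such method attains excess loss at most $\epsilon$ with probability at least $3/4$, for every distribution.

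**Theorem 3.6.** *For $m\geq1$, $k\geq k_0$ and $0<\epsilon\le c/8$,*

$$C^{-m}\,k^m\epsilon^{-\max\{2,m\}}\ \le\ Q(\epsilon)\ \le\ C^m\,k^m\epsilon^{-\max\{2,m\}}\log^3(k/\epsilon).$$

*The upper bound needs at most two runs per instance.*

*Proof.* The upper bound uses the multilevel scheme of Heinrich [6]. Let $J=\lceil\log_2(3/\epsilon)\rceil$. For $0\le j\le J$, let $\Theta_j$ be a $2^{-j}/(11k)$-net of $\Theta$ in $\|\cdot\|_\infty$, with $|\Theta_j|\le(Ck2^j)^m$.

For each point of $\Theta_0$, average $F$ over $n$ fresh instances. For each point of $\Theta_j$ with $j\geq1$, choose a nearest point of $\Theta_{j-1}$ as its parent. Average the difference of $F$ between the point and its parent over $\lceil n4^{-j}\rceil$ fresh instances. By Theorem 3.1, these differences are at most $2^{1-j}$ in absolute value.

Summing along the chain of parents gives an unbiased estimate of $f$ at each point of $\Theta_J$. By Hoeffding's inequality, its error exceeds $\epsilon/3$ with probability at most $2\exp(-n\epsilon^2/(72(J+1)))$. Take

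$$n=\lceil72(J+1)\epsilon^{-2}\log(8|\Theta_J|)\rceil\geq4^J.$$

With probability at least $3/4$ all estimates are accurate, and their minimizer has excess loss at most $\epsilon$. The number of runs is at most $4n\sum_j4^{-j}|\Theta_j|$, which has the stated order.

For the first lower bound, use (3.5) with $K=k$ and $r=2\epsilon/(ck)$. Let the distribution be concentrated on one instance, whose vector $\zeta$ has a single nonzero bit at a uniformly chosen position $j$. A successful output lies in $U_j$, and every answer equals $c$ until $U_j$ is queried. So $Q$ runs succeed with probability at most $(Q+1)/M$. This gives $Q\geq M/2\geq\frac12(ck/(10\epsilon))^m$.

The second lower bound is a best-arm argument (cf. [9]). Take $K=k$, $r=1/k$ and $\delta=2\epsilon/c$. A run reveals at most one bit of one instance. Let $Q_j$ count the instances whose $j$-th bit is revealed. By Markov's inequality, some $j$ satisfies both

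$$\mathbb E_0Q_j\le3Q/M\qquad\text{and}\qquad\mathbb P_0(\hat\theta\in U_j)\le3/M\le\tfrac14.$$

By the chain rule, the divergence between the transcripts under $P_0$ and $P_j$ is at most $12\delta^2Q/M$. Success under $P_j$ requires a total variation distance of at least $\frac12$. Pinsker's inequality then gives $Q\geq M/(24\delta^2)\gtrsim(k/5)^m\epsilon^{-2}$. ∎

## 4 A zeroth-order method with a horizon-free global guarantee

Even with one penalty, problem (T) requires of the order of $k\epsilon^{-2}$ runs. We now show that a different loss removes the dependence on $k$.

Throughout this section, $m=1$ and $R_\theta=\sigma R$, which includes classical ADMM. Each training instance comes with a reference KKT point $(w^\star,x^\star,y^\star)$, as in supervised tuning [8]. The cost of computing it is not counted. With $z^\star=(x^\star,y^\star)$, we use the error reduction

$$F^\star(\theta,\xi;k):=\frac{\|z_k-z^\star\|_\theta}{\|z_0-z^\star\|_\theta}\in[0,1],\qquad f^\star:=\mathbb E_\xi F^\star .$$

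The method below uses forward differences on a common instance, as in [10]. It takes them at random locations and sums them, which reconstructs the whole objective up to an additive constant.

> **Algorithm Z-Int.** Zeroth-Order Integration
>
> **Input:** $N\geq1$, and a grid $\theta_j=-L+j\mu$, $0\le j\le M$, with $\mu=2L/M\le1/N$.
>
> **for** $i=1,\dots,N$ **do**
>
> $\quad$ Sample $\xi_i$, and independently $J_i$ uniformly from $\{1,\dots,M\}$.
>
> $\quad$ Set $Z_i=\mu^{-1}\big(F^\star(\theta_{J_i},\xi_i;k)-F^\star(\theta_{J_i-1},\xi_i;k)\big)$.
>
> **return** a grid point $\theta_j$ minimizing $S(j)=\frac{2L}N\sum_{i:\,J_i\le j}Z_i$.

### 4.1 Convergence analysis

Estimate (3.1) adds up the perturbations made at each step, and so grows with $k$. The next result compares whole runs instead. The terms that obstruct a pointwise bound telescope when summed over the penalty.

**Theorem 4.1.** *For every instance, every $k\geq1$, and every interval $I$ of length one,*

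$$\int_I|\partial_\theta F^\star(\theta,\xi;k)|^2\,d\theta\le7 .$$

*Proof.* Let $u^\star=(w^\star,x^\star)$ and $p^\star=(B^\top y^\star,A^\top y^\star)$, and define

$$\Psi(u)=\Phi(u^\star+u)-\Phi(u^\star)-\langle p^\star,u\rangle.$$

Then $\Psi\geq0=\Psi(0)$, so its conjugate $\Psi^*$ is also nonnegative. From now on $x_t,y_t,u_t,p_t$ denote deviations from their starred values. In particular, $p_t\in\partial\Psi(u_t)$. Normalize them as

$$\hat z_t=(\sqrt\sigma\,x_t,\ y_t/\sqrt\sigma),\qquad\hat u_t=\sqrt\sigma\,u_t,\qquad\hat p_t=p_t/\sqrt\sigma .$$

For every $\sigma$, these quantities satisfy the *same* linear equations, namely (2.1) with $\theta=0$ and $b=0$. Write $\|\cdot\|$ for the seminorm at $\theta=0$, and put $D(\theta)=\|\hat z_0\|$. Then $F^\star=\|\hat z_k\|/D$ and $\|\partial_\theta\hat z_0\|=D/2$. Hence $|D'|\le D/2$, and $\bar D:=\max_ID$ satisfies $\bar D^2\le eD^2$ on $I$.

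Let $U(\theta)=\sum_{t=1}^k\Psi(u_t)$ and $V(\theta)=\sum_{t=1}^k\Psi^*(p_t)$. The Fenchel equality and (2.2) give

$$U,V\geq0,\qquad U+V=\sum_{t=1}^k\langle\hat u_t,\hat p_t\rangle\le\bar D^2/2. \tag{4.1}$$

Let primes now refer to the run at $\theta+\eta$, where $\eta>0$, and put $q=e^{\eta/2}$. The Fenchel–Young inequality yields

$$\begin{aligned}\langle\hat u_t'-\hat u_t,\hat p_t'-\hat p_t\rangle&=\langle u'_t,p_t'\rangle+\langle u_t,p_t\rangle-q\langle u_t',p_t\rangle-q^{-1}\langle u_t,p'_t\rangle\\&\geq-(q-1)\big[\Psi(u_t')+\Psi^*(p_t)\big]+(1-q^{-1})\big[\Psi(u_t)+\Psi^*(p_t')\big].\end{aligned}$$

Applying (2.2) to the difference of the two normalized runs, we obtain

$$\|\hat z_k'-\hat z_k\|^2\le\tfrac14\eta^2\bar D^2+2(q-1)(U'+V)-2(1-q^{-1})(U+V'). \tag{4.2}$$

Partition $I$ into $n$ cells of length $\eta=1/n$, and sum (4.2) over the cells. The sums $\sum(U'+V)$ and $\sum(U+V')$ differ only by the increment of $U-V$ across $I$. By (4.1), this increment is at most $\bar D^2$, and each sum is at most $(n+1)\bar D^2/2$. Therefore

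$$\frac1\eta\sum_{\rm cells}\|\hat z'_k-\hat z_k\|^2\le\bar D^2\left[\frac14+\frac{2(q-1)}\eta+\frac{(n+1)(q+q^{-1}-2)}\eta\right].$$

The bracket tends to $3/2$ as $n\to\infty$. By (3.1), the map $\theta\mapsto\hat z_k$ is locally Lipschitz modulo the kernel of the seminorm. Fatou's lemma thus gives $\int_I\|\partial_\theta\hat z_k\|^2\,d\theta\le\frac32\bar D^2$.

Finally, $|\partial_\theta F^\star|\le\|\partial_\theta\hat z_k\|/D+\frac12$ almost everywhere, and $(\sqrt{3e/2}+\frac12)^2<7$. ∎

**Theorem 4.2.** *For every $k\geq1$ and every distribution, the expected excess loss for $f^\star$ is at most*

- *$(4+\sqrt{\log2L})/\sqrt N$ for a minimizer of the sample average over $N$ instances;*
- *$24L/\sqrt N$ for Algorithm Z-Int, which uses $2N$ runs.*

*Conversely, for every $k\geq1$, any rule that uses $N$ instances has worst-case expected excess loss at least $c_0/\sqrt N$, where $c_0>0$ is an absolute constant.*

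*Proof.* Let $e_N$ be the sample average minus $f^\star$. On a unit interval $I$ with endpoint $\theta^I$,

$$\sup_I|e_N|\le|e_N(\theta^I)|+\|e_N'\|_{L^2(I)}.$$

By independence and Theorem 4.1, the expectation of this is at most $(\frac12+\sqrt7)/\sqrt N$. Changing one instance changes the supremum by at most $1/N$, so it is sub-Gaussian about its mean with variance proxy $1/(4N)$. Taking the maximum over $2L$ intervals adds at most $\sqrt{\log(2L)/(2N)}$ to the expectation. This proves the first bound.

For Algorithm Z-Int, we have $\mathbb ES(j)=f^\star(\theta_j)-f^\star(\theta_0)$. The Cauchy–Schwarz inequality and Theorem 4.1 give

$$\mathbb EZ_i^2\le\frac1{2L}\,\mathbb E\int_\Theta|\partial_\theta F^\star|^2\,d\theta\le7.$$

Let $\varepsilon_i$ be independent random signs. By symmetrization,

$$\mathbb E\max_j|S(j)-\mathbb ES(j)|\le\frac{4L}N\,\mathbb E\max_j\Big|\sum_{i:\,J_i\le j}\varepsilon_iZ_i\Big|\le\frac{8\sqrt7\,L}{\sqrt N}.$$

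For the last step, condition on the pairs $(J_i,Z_i)$, sort them by $J_i$, and apply Doob's $L^2$ inequality. This bounds the expected excess loss relative to the best grid point. By Theorem 4.1, that point has excess loss at most $\sqrt{7\mu}\le\sqrt{7/N}$. Since $9\sqrt7<24$, the second bound follows.

For the lower bound, let $\beta=e^{-L}/k$ and consider the model instance

$$g(w)=\tfrac\beta2(w^1)^2+\tfrac1{2\beta}(w^2)^2.$$

From the starting points $(0,1)$ and $(1,0)$, its losses are $\chi(\theta)$ and $\chi(-\theta)$, where $\chi(\theta)=(1+\beta e^\theta)^{-k}$. Since $k\beta e^\theta\le1$, the function $\chi$ is decreasing and concave on $\Theta$. Moreover, $\chi(-L)-\chi(L)\geq\exp(-e^{-2})-\frac12\geq\frac13$.

Mix the two instances with weights $\frac12\pm\delta$. The even part of the expected loss is concave, and so is minimized at $\pm L$. Hence every $\theta$ in the wrong half of $\Theta$ has excess loss at least $\delta/3$. If $\delta$ is a small absolute multiple of $N^{-1/2}$, Pinsker's inequality shows that the two mixtures cannot be distinguished with error probability below $\frac14$. ∎

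## 5 Conclusions

Up to constants, tuning ADMM by its residual reduction after $k$ iterations is the problem of minimizing the mean of a random bounded $k$-Lipschitz function. It needs few instances: $\Theta(m\epsilon^{-2}\log k)$, whatever their size. It can need many runs, because every Lipschitz landscape occurs. For classical ADMM with one penalty, measuring the error lowers the number of runs from $\widetilde\Theta(k\epsilon^{-2})$ to $\Theta(\epsilon^{-2})$.

Two cases are left open. For dual step-sizes above one, the estimate (2.2) is no longer available. For the error loss with several penalties, or with a fixed nonzero proximal matrix, the normalization used in Theorem 4.1 does not apply.

## A Appendix

### A.1 Proof of Lemma 2.2

Let $(r,d)$ and $(r',d')$ belong to the steps from $z$ at $\theta$ and $\theta'$. Put

$$\tilde r=r'-r,\qquad\tilde d=d'-d,\qquad E=\Sigma'-\Sigma,\qquad E_R=R_{\theta'}-R_\theta,\qquad\varepsilon=e^\eta-1.$$

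Then $|\langle v,E\tilde v\rangle|\le\varepsilon\|v\|_\Sigma\|\tilde v\|_\Sigma$ for all $v,\tilde v$, and the same holds for $E_R$ and $R_\theta$. Define $|(r,d)|^2=\|r\|_\Sigma^2+\|Ad\|_\Sigma^2+\|d\|_{R_\theta}^2$.

We have $B(w_+'-w_+)=\tilde r-A\tilde d$ and $y_+'-y_+=-\Sigma\tilde r-Er'$. By (2.1), the monotonicity inequality $\langle u'-u,p'-p\rangle\geq0$ becomes

$$|(\tilde r,\tilde d)|^2-\langle\tilde r,\Sigma A\tilde d\rangle\le-\langle\tilde r,Er'\rangle-\langle A\tilde d,EAd'\rangle-\langle\tilde d,E_Rd'\rangle+\langle\tilde r,EAd'\rangle .$$

The left side is at least $\frac12|(\tilde r,\tilde d)|^2$. The right side is at most $2\varepsilon|(\tilde r,\tilde d)|\,|(r',d')|$. Therefore $|(\tilde r,\tilde d)|\le4\varepsilon|(r',d')|$, and

$$\|z'_+-z_+\|_\theta\le|(\tilde r,\tilde d)|+\|Er'\|_{\Sigma^{-1}}\le5\varepsilon|(r',d')|\le5\varepsilon e^{\eta/2}\|z_+'-z\|_{\theta'}.$$

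This completes the proof. ∎

### A.2 Proof of Lemma 3.3

Let $\beta=1/(4\kappa)$. Define $\psi_i(s)=s^2/(2k)$ for $s\geq\sqrt{\lambda_i}\,e^{-\beta}$, and $\psi_i(s)=+\infty$ otherwise. Set

$$g_{\rm cl}(w)=\sum_{i=1}^m\big[\psi_i(w_i^1)+\psi_i^*(w_i^2)\big].$$

Assign both constraints with index $i$ to group $i$, and start at $x_{0,i}=y_{0,i}=\sqrt{\lambda_i}$. By (2.3), each coordinate performs the proximal point iteration for $\psi_i$, with step $1/\sigma_i$ for $x$ and $\sigma_i$ for $y$. Hence

$$x_{t,i}=\sqrt{\lambda_i}\,e^{-\min\{\tau_t(-\theta_i),\beta\}},\qquad y_{t,i}=\sqrt{\lambda_i}\,e^{-\min\{\tau_t(\theta_i),\beta\}},\qquad\tau_t(s):=t\log(1+e^s/k).$$

For $|s|\le L$, both $\tau_t(s)$ and $\partial_s\tau_t(s)$ lie between $t/(2\kappa k)$ and $\kappa t/k$. So the runs are constant for $t\geq k/2$, and $\tau_t\le\beta/2$ for $t\le2\ell$. The claims on the first residual follow from $1\le\sum_i\lambda_i\le2$ and

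$$(\rho_1^{\rm cl})^2=\sum_i\lambda_i\left[\frac{\sigma_i}{(k\sigma_i+1)^2}+\frac{\sigma_i}{(k+\sigma_i)^2}\right].$$

Each $\psi_i$ is $1/k$-strongly convex. The Bregman divergence of $\psi_i^*$ equals that of $\psi_i$ at the corresponding subgradients, with the arguments exchanged. The left side of (3.2) is therefore at least

$$\frac1{2k}\big(\|x'_{t'}-x_t\|_2^2+\|y'_{t'}-y_t\|_2^2\big). \tag{A.1}$$

Let $t\in W$ and $t'\le k$, and fix $i$. Choose the sign $\pm$ so that $\pm(\theta_i'-\theta_i)(t'-t)\geq0$. The changes of $\tau$ due to the time and to the penalty then have the same sign, and

$$|\tau_{t'}(\pm\theta_i')-\tau_t(\pm\theta_i)|\geq\frac{|t-t'|+\ell\,|\theta_i-\theta_i'|}{2\kappa k}.$$

One of these two values of $\tau$ is at most $\beta/2$, and the other is at most $\kappa$. Truncation at $\beta$ thus preserves at least a fraction $\beta/(2\kappa)$ of their difference. So one of the two coordinates with index $i$ differs between the runs by at least

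$$C^{-1}\sqrt{\lambda_i}\,\big(|t-t'|/k+|\theta_i-\theta_i'|\big).$$

Substituting in (A.1) gives (3.2). For $t'>k$, the positions are those at time $k$, and $k-t\geq k/2$, so (3.2) holds again. ∎

### A.3 Proof of Lemma 3.4

Let $\omega=\tan\nu$, for an angle $\nu$ chosen below. Given forces $\phi_t$ of norm $\phi$ on $W$ and zero elsewhere, define

$$\Delta X_t=\phi_t-\omega H_t,\qquad\Delta H_t=\omega X_t,\qquad X_0=H_0=0. \tag{A.2}$$

Componentwise, this reads $X_t+\mathrm iH_t=\cos\nu\,e^{\mathrm i\nu}(X_{t-1}+\mathrm iH_{t-1}+\phi_t)$. Thus

$$X_t+\mathrm iH_t=\sum_{j=1}^t\cos^j\!\nu\ e^{\mathrm ij\nu}\,\phi_{t+1-j}. \tag{A.3}$$

The norm of $X_t+\mathrm iH_t$ is at most $\phi(t-\ell)$ on $W$, and at most $\phi\ell$ for all $t$. This gives the upper bound on $\pi_t$. In both cases below, $\cos^j\nu\geq\frac12$ for $j\le k$.

We take $\mathcal C=\{(x,\omega x):x\in\mathcal K\}$ for a closed convex cone $\mathcal K$. A pair $(p,q)$ is normal to $\mathcal C$ at $(x,\omega x)$ exactly when $p+\omega q$ is normal to $\mathcal K$ at $x$. Property 1 therefore asks that

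$$x^a_t\in\mathcal K,\qquad\Delta\eta_t^a=\omega x_t^a,\qquad a\phi_t-\Delta x_t^a-\omega\eta_t^a\ \text{ is normal to }\mathcal K\text{ at }x_t^a. \tag{A.4}$$

**Case (a).** Here the oscillator hits a wall at step $k$, and the force sets the length of its last step.

Let $\mathcal K=[0,\infty)$, $\nu=\pi/(2k)$ and $\chi_j=\cos^j\nu\,\cos j\nu$. Take $\phi_t=-\phi$ on $W$, where

$$\phi=2\alpha\chi_{k-1}\Big/\sum_{s\in W}\chi_{k-s}.$$

Since $\chi_{k-s}\asymp s/k$, we have $\phi\asymp\alpha/k^2$. Define

$$x_t^a+\mathrm i\eta^a_t=\alpha\cos^t\!\nu\ e^{\mathrm it\nu}+a(X_t+\mathrm iH_t)\qquad\text{for }t<k,$$

and $(x_t^a,\eta_t^a)=(0,\eta^a_{k-1})$ for $t\geq k$. By (A.3), $x^a_{k-1}=(1-2a)\alpha\chi_{k-1}\geq0$.

For $s\le t<k$, the ratio

$$\chi_{t+1-s}/\chi_t=\cos^{1-s}\!\nu\,\big[\cos((s-1)\nu)+\tan(t\nu)\sin((s-1)\nu)\big]$$

is positive and nondecreasing in $t$. Hence $x_t^a/\chi_t$ is nonincreasing, and $x_t^a\geq0$ for all $t<k$. For these $t$, (A.4) holds with normal vector zero.

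At $t=k$, the required normal vector is

$$x^a_{k-1}-\omega\eta^a_{k-1}=(1+\omega^2)(\alpha\chi_k+aX_k)\le0,$$

because $\chi_k=0$ and $X_k\le0$. For $t>k$, it is $-\omega\eta_{k-1}^a\le-x^a_{k-1}\le0$. This proves property 1.

On $W$ we have $\pi_t=\phi^2\sum_{j=1}^{t-\ell}\chi_j\asymp\phi^2(t-\ell)$, which gives property 2. We also have $|\Delta x^a_t|\lesssim\alpha/k$ for $t\le k$, and $\Delta x_t^a=0$ afterwards, which gives property 3. Property 4 holds with $v_1=\alpha\sin\nu$ and $\bar v=\alpha\chi_{k-1}$.

**Case (b).** Here a rotating force drives the oscillator at resonance.

Let $\mathcal K=\mathbb R^2$, $\omega=k^{-1/2}$ and $\phi=\alpha k^{-3/2}$, and take $\phi_t=\phi\,(\cos t\nu,\sin t\nu)$ on $W$. Set $(x_t^a,\eta_t^a)=a(X_t,H_t)$, so that (A.4) follows from (A.2). For $t=\ell+n\in W$, formula (A.3) gives

$$\pi_t+\mathrm i\langle\phi_t,H_t\rangle=\phi^2\sum_{j=1}^n\cos^j\!\nu\ e^{\mathrm ij\nu}\cos((j-1)\nu).$$

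Without the weights $\cos^j\nu$, the sum equals

$$\left(\frac n2\cos\nu+\frac{\sin2n\nu}{4\sin\nu}\right)+\mathrm i\left(\frac n2\sin\nu+\frac{\sin^2n\nu}{2\sin\nu}\right).$$

The real part is at least $n/4$. Indeed, $\cos\nu\geq0.9$, and its second term is negative only if $2n\nu>\pi$, in which case it is at least $-n/(2\pi\cos\nu)$. The imaginary part lies in $[0,C\sqrt k]$.

The weights are decreasing and lie in $[\frac12,1]$. Summation by parts therefore yields

$$\pi_t\geq\phi^2n/8,\qquad\omega\,|\langle\phi_t,H_t\rangle|\lesssim\phi^2 .$$

The first inequality completes property 2.

Next, $\omega\|H_s-H_t\|_2\le\omega^2\phi\ell\,|s-t|\le\phi|s-t|$. By (A.2), it follows that $|\langle\phi_t,\Delta X_s\rangle|\lesssim\phi^2(1+|s-t|)$. Summing over $s$ gives $|\langle\phi_t,X_{t'}-X_t\rangle|\lesssim\phi^2|t-t'|^2$. The same quantity is always at most $2\phi^2\ell$. Together these bounds prove property 3.

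Finally, $v_1=0$. For $t>2\ell$, we have $v_t=a\omega\|X_t+\mathrm iH_t\|_2$, and each step multiplies this norm by $\cos\nu=(1+1/k)^{-1/2}$. At $t=2\ell$, the norm lies between $\pi_{2\ell}/\phi\geq\phi\ell/8$ and $\phi\ell$. Property 4 follows with $\bar v\asymp\omega\phi\ell\asymp\alpha/k$. ∎
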